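# Pairwise Confidence Comparisons Lie Strictly Between Noisy and Clean Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In *pairwise comparison (Pcomp) classification*, a binary classifier is learned from unlabeled pairs whose first member is never less positive than the second. The standard methods separate the two members and treat them as noisily labeled points. We ask whether, *for a polynomial-time learner*, a comparison is worth a noisy label or a clean one. Assuming that learning parities with noise (LPN) is hard, we show that it is worth strictly more than the former and strictly less than the latter. Firstly, we show unconditionally that every class efficiently learnable from noisy labels is efficiently learnable from a number of pairs nearly linear in $1/\epsilon$, where $\epsilon$ is the target risk. For halfspaces with margin $\gamma$, we attain the optimal $\Theta(1/(\gamma^2\epsilon))$ pairs in linear time, whereas efficient noisy-label learners are believed to need order $1/\epsilon^2$ examples. Secondly, we learn parities from pairs under every distribution, although this is LPN-hard once the pairs are separated. Finally, we give a class that is easy to learn from labels and LPN-hard to learn from pairs.

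## 1 Introduction

Weakly supervised learning replaces exact labels by cheaper information, such as noisy labels (Angluin & Laird, 1988), unlabeled sets with different class priors (Lu et al., 2019), or similar pairs (Bao et al., 2018). Feng et al. (2021) added *Pcomp classification* to this list. The learner receives pairs $(\boldsymbol x,\boldsymbol x')$ whose hidden labels are never $(-1,+1)$. We call $\boldsymbol x$ the *winner* and $\boldsymbol x'$ the *loser*.

Feng et al. observed that the winners form a noisy positive sample and the losers a noisy negative sample. Their risk estimators depend only on these two samples and have $O(1/\sqrt n)$ estimation error. Later treatments of Pcomp data use the same two marginals (Chiang & Sugiyama, 2023; Futami & Ishida, 2026).

However, label noise can be far more expensive in computation than in information. The noise within a pair is also unusual, because the winner and the loser are never both mislabeled. This leads to our question: *is the computational cost of label noise inherent in Pcomp data, or does it arise only when the pairs are broken?*

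Our contributions are as follows.

- We learn margin halfspaces in linear time from as few pairs as one would need clean labels, up to a factor depending on the class prior (Theorem 2).
- We turn *any* efficient noisy-label learner into an efficient Pcomp learner whose sample size is nearly linear in $1/\epsilon$ (Theorem 3).
- We prove, under LPN, that efficient Pcomp learnability lies strictly between noisy-label and clean-label learnability (Corollary 1).

| Polynomial-time learning of | Noisy labels | Pcomp pairs (this paper) | Clean labels |
|---|---|---|---|
| Margin halfspaces | $\widetilde O(\gamma^{-2}\epsilon^{-2})$, best known | $\Theta(\gamma^{-2}\epsilon^{-1})$ | $\Theta(\gamma^{-2}\epsilon^{-1})$ |
| Parities | LPN-hard | easy | easy |
| Kernel class (Section 4.3) | LPN-hard | LPN-hard | easy |

## 2 Preliminaries

To our knowledge, the computational complexity of Pcomp classification has not been studied. We review the models with which we compare it.

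**Binary Classification.** We work in the realizable PAC model. An instance $\boldsymbol x$ has an arbitrary distribution, and its label is $y=f^\star(\boldsymbol x)\in\{\pm1\}$ for some $f^\star$ in a class $\mathcal C$. Let $\pi_\pm>0$ be the class priors and $p_\pm$ the class-conditional distributions. For a classifier $h$, put
$$\alpha_h=p_+(h=-1),\qquad \beta_h=p_-(h=+1),\qquad \mathrm{err}(h)=\alpha_h+\beta_h .$$
With $\kappa=\min(\pi_+,\pi_-)^2$, the risk $R(h)=\Pr[h(\boldsymbol x)\ne y]$ satisfies $\sqrt\kappa\,\mathrm{err}(h)\le R(h)\le\mathrm{err}(h)$.

A learner must achieve $R(h)\le\epsilon$ with probability at least $2/3$. It is *efficient* if training and evaluation take time polynomial in the problem size and $1/\epsilon$. A Pcomp learner is told $\pi_+$, and its time may also be polynomial in $1/\kappa$. Constants in our asymptotic sample bounds depend on $\kappa$.

**Noisy-Label Classification.** Under *random classification noise* (RCN), labels are flipped independently with a known probability $1/2-\lambda$. An efficient learner must handle every $\lambda\in(0,1/4]$, in time that is also polynomial in $1/\lambda$. We denote its sample size by $m(\epsilon,\lambda)\ge2$, taken to be nonincreasing in $\epsilon$. Such learners exist for halfspaces (Blum et al., 1998) and for all classes efficiently learnable by statistical queries (Kearns, 1998).

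For halfspaces with margin $\gamma$ and constant noise, the best known efficient bound is $\widetilde O(1/(\gamma^2\epsilon^2))$ (Diakonikolas et al., 2023). That paper also proves statistical-query lower bounds indicating that the factor $1/\epsilon^2$ is unavoidable. Its hard instances can be balanced by adding one known point, so the barrier is not an effect of class imbalance.

**Learning Parities with Noise.** Let $\boldsymbol s\in\mathbb F_2^d$ be uniform subject to having last coordinate $1$. An $\mathrm{LPN}_\nu$ sample is obtained by drawing a Bernoulli($\nu$) bit, and then a uniform $\boldsymbol z\in\mathbb F_2^d$ with $\langle\boldsymbol z,\boldsymbol s\rangle$ equal to that bit. This is the usual noisy parity example with its label appended.

We call $\mathrm{LPN}_\nu$ *hard* if no polynomial-time algorithm distinguishes independent samples from uniform vectors with constant advantage for all large $d$. The *standard LPN assumption* is hardness for every constant $\nu\in(0,1/2)$ (Blum et al., 1993).

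Arora & Ge (2011) showed that a forbidden noise pattern in constant-size batches makes LPN easy. Golowich et al. (2024) and Li et al. (2025) proved hardness for batches whose noise is dependent but well spread.

## 3 Data Generation Process

We adopt the process of Feng et al. (2021, Theorem 1). Pairs are drawn independently from
$$\widetilde p=a\,p_+\otimes p_++b\,p_+\otimes p_-+c\,p_-\otimes p_-,\qquad (a,b,c)=\frac{(\pi_+^2,\ \pi_+\pi_-,\ \pi_-^2)}{\widetilde\pi},$$
where $\widetilde\pi=1-\pi_+\pi_-\ge3/4$. Note that $a,b,c\ge\kappa$. The marginals are $\widetilde p_+=(a+b)p_++cp_-$ and $\widetilde p_-=ap_++(b+c)p_-$. Their Lemma 1 inverts this relation:
$$p_+=(\widetilde p_+-\pi_-\widetilde p_-)/\pi_+,\qquad p_-=(\widetilde p_--\pi_+\widetilde p_+)/\pi_-.\tag{1}$$

We call a Pcomp learner *pointwise* if it receives the winners and the losers as two independently shuffled lists. The lists remain dependent, but only weakly.

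**Theorem 1.** *Let $P$ be the law of the shuffled lists from $n$ pairs, and let $Q=\widetilde p_+^{\otimes n}\otimes\widetilde p_-^{\otimes n}$. Every event $E$, which may also involve independent randomness, satisfies $P(E)^2\le\frac43Q(E)$.*

Appendix A gives the proof, which follows the second-moment calculation for broken samples (Bai & Hsing, 2005). When $\pi_+=1/2$, the marginals $\widetilde p_\pm$ are exactly the laws of an instance given its noisy label at noise rate $1/3$. A pointwise learner is then a noisy-label learner.

Next, we describe what the pairing adds. As in co-training (Blum & Mitchell, 1998), a prediction on one member can be used to label the other.

**Lemma 1.** *Let $h$ be a possibly randomized classifier with $\alpha=\alpha_h\le1/2$ and $\beta=\beta_h\le1/2$. There are $A_+,A_-\in[\kappa/2,1]$ such that, for every measurable set $B$,*
$$\mu_+(B):=\Pr[\boldsymbol x\in B,\ h(\boldsymbol x')=+1]=A_+\,p_+(B)+c\beta\,p_-(B),$$
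$$\mu_-(B):=\Pr[\boldsymbol x'\in B,\ h(\boldsymbol x)=-1]=A_-\,p_-(B)+a\alpha\,p_+(B).$$

This follows by expanding $\widetilde p$, with $A_+=a(1-\alpha)+b\beta$ and $A_-=c(1-\beta)+b\alpha$. Lemma 1 shows that the label noise shrinks with the error of $h$. Moreover, $p_+$ and $p_-$ are undistorted, so the instances that $h$ misclassifies are retained. Selecting a point by the prediction on that same point would discard them.

## 4 The Proposed Methods

Our first two methods proceed in stages. Given $h$ with $\mathrm{err}(h)\le e$, a stage uses about $1/e$ pairs, times a complexity factor, to produce a list containing a much better classifier. The next lemma finds such a classifier without labels.

**Lemma 2.** *Suppose that one of $L$ given classifiers has $\mathrm{err}\le\tau:=\kappa e/28$, where $0<e\le1$. From $O(\log(2L/\delta)/e)$ pairs, one can efficiently select a classifier with $\mathrm{err}\le e/2$, with probability at least $1-\delta$.*

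See Appendix B for the proof.

### 4.1 Linear Pcomp Classification

Suppose that $\boldsymbol x\in\mathbb R^d$, $\|\boldsymbol x\|\le1$, and $y\langle\boldsymbol w^\star,\boldsymbol x\rangle\ge\gamma$ for a unit vector $\boldsymbol w^\star$. Let $h_{\boldsymbol w}(\boldsymbol x)=\mathrm{sign}\langle\boldsymbol w,\boldsymbol x\rangle$, with $\mathrm{sign}\,0=+1$. The perceptron updates for a point believed to be positive or negative are
$$F_\pm(\boldsymbol x)=\pm\,\mathbb I[h_{\boldsymbol w}(\boldsymbol x)=\mp1]\ \frac{\boldsymbol x}{|\langle\boldsymbol w,\boldsymbol x\rangle|+\gamma}.$$
The inverse-margin weighting comes from work on Massart noise (Chandrasekaran et al., 2024; Diakonikolas & Zarifis, 2024). With $h$ fixed from the previous stage, we move $\boldsymbol w$ along
$$\begin{aligned}G={}&\mathbb I[h(\boldsymbol x')=+1]F_+(\boldsymbol x)+\mathbb I[h(\boldsymbol x)=-1]F_-(\boldsymbol x')\\&-\frac{r_+}{\pi_-}\big(F_+(\boldsymbol x')-\pi_+F_+(\boldsymbol x)\big)-\frac{r_-}{\pi_+}\big(F_-(\boldsymbol x)-\pi_-F_-(\boldsymbol x')\big).\end{aligned}\tag{2}$$
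The first line labels each point by its partner. The second uses Eq. (1) to cancel the remaining noise. Since its coefficients $r_\pm$ are only $O(e)$, the variance of $G$ falls together with the error.

**Theorem 2.** *Halfspaces with margin $\gamma$ can be learned from $O(1/(\gamma^2\epsilon))$ pairs, with $O(d/(\gamma^2\epsilon))$ arithmetic operations and a halfspace as output. If $\gamma\le1/2$, $d\ge\gamma^{-2}$ and $\epsilon\le\sqrt\kappa/8$, then every learner needs $\Omega(1/(\gamma^2\epsilon))$ pairs, even when all labels are revealed.*

The proof appears in Appendix C. For margin halfspaces, Theorem 2 shows that the whole gap between $1/\epsilon$ and $1/\epsilon^2$ can be avoided by keeping the pairs.

### 4.2 Cascaded Pcomp Classification

The improvement is not specific to linear models. Within the region $\{h=-1\}$, positives are rare, and constant label noise hides them. Lemma 1 reduces the noise to their own scale, so a noisy-label learner of modest accuracy can detect them. We isolate them with a cascade (Viola & Jones, 2001), running the learner on successive regions as in noise-tolerant boosting (Kalai & Servedio, 2005).

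**Theorem 3.** *Suppose that $\mathcal C$ is efficiently learnable under RCN from $m(\epsilon,\lambda)$ examples, and let $\ell=\log_2(2/\epsilon)$. There are $\xi_0,\lambda_0>0$, depending only on $\kappa$, such that $\mathcal C$ is efficiently learnable from*
$$O\Big(\frac{m(\xi_0/\ell,\ \lambda_0)\ \ell^4}{\epsilon}\Big)$$
*pairs. The learner needs only a lower bound on $\kappa$, and not the prior itself.*

The proof appears in Appendix D. The noisy-label learner is only asked for accuracy of order $1/\log(1/\epsilon)$. Thus any polynomial dependence on $1/\epsilon$ becomes nearly linear. In particular, this holds for halfspaces without a margin and for every class efficiently learnable by statistical queries.

### 4.3 Algebraic Pcomp Classification

We now turn to classes for which no efficient noisy-label learner is known. In the *kernel class* $\mathcal K_{d,k}$, instances are matrices $X\in\mathbb F_2^{k\times d}$. A target is given by $\boldsymbol s\in\mathbb F_2^d$ and labels $X$ positive exactly when $X\boldsymbol s=\boldsymbol 0$. The case $k=1$ is the class of parities.

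Following the linearization idea of Arora & Ge (2011), write $X_i$ for the rows of $X$ and define
$$\Phi(X,X')=\mathrm{span}\{X_i\otimes(1,X_1')\otimes\cdots\otimes(1,X_k'):\ 1\le i\le k\}.$$
Let $W$ be the sum of these subspaces over $n$ training pairs. Draw $t$ further pairs, with winners $X^{(1)},\dots,X^{(t)}$. Predict $h(X)=+1$ exactly when $\Phi(X,X^{(j)})\subseteq W$ for all $j$.

**Theorem 4.** *For every distribution and every target in $\mathcal K_{d,k}$,*
$$\mathbb E\,R(h)\le(1-\pi_+)^t+\frac{t\,d(d+1)^k}{n+1}.$$
*Hence, for each fixed $k$, the class is efficiently learnable from pairs.*

See Appendix E for the proof. Parities under the uniform distribution can already be handled by the algorithm of Arora and Ge. Our method never solves for $\boldsymbol s$, which allows it to work under every distribution.

## 5 Computational Hardness

The results so far might suggest that pairs can always replace clean labels. We show that they cannot. Let $\mathcal K$ be the kernel class with both $d$ and $k$ as size parameters. It is efficiently learnable from labels by Gaussian elimination (the closure algorithm; see Helmbold et al., 1992).

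**Theorem 5.**

*(a) If $\mathrm{LPN}_{1/3}$ is hard, then parities have no efficient pointwise learner, even for $\pi_+=1/2$.*

*(b) Under the standard LPN assumption, $\mathcal K$ has no efficient Pcomp learner.*

*(c) If $\mathrm{LPN}_\nu$ is hard for $\nu=1/(\log_2d)^2$, then $\mathcal K$ has no efficient Pcomp learner even for $\pi_+=1/2$.*

The proof, in Appendix F, rests on a feature of the generation process: the loser's label is the AND of the winner's label and a fresh label drawn from the prior. For the kernel class, adding rerandomized instances computes this AND with error at most $2^{-k}$. Pairs can therefore be manufactured from noisy points.

Let $\mathsf{RCN}$, $\mathsf{Pointwise}$, $\mathsf{Pcomp}$ and $\mathsf{PAC}$ be the families of classes efficiently learnable in the respective models.

**Corollary 1.** *Under the standard LPN assumption,*
$$\mathsf{RCN}\subseteq\mathsf{Pointwise}\subsetneq\mathsf{Pcomp}\subsetneq\mathsf{PAC}.$$

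Appendix G assembles the proof.

## 6 Conclusion and Future Work

We placed Pcomp classification strictly between noisy-label and clean-label learning. Keeping the pairs restores a nearly linear dependence on $1/\epsilon$ for every noise-tolerant class, and it makes parities tractable. It does not recover everything that labels provide.

Our results concern deterministic labels and error-free comparisons. We did not optimize the dependence on the prior, and the constants are large. It remains open how the advantage of pairs decays under class overlap or occasional wrong comparisons, and whether the logarithmic factors in Theorem 3 can be removed.

## A Proof of Theorem 1

Let $u(\boldsymbol x)$ and $v(\boldsymbol x')$ be the indicators of a positive label, standardized to mean zero and variance one under $\widetilde p_+$ and $\widetilde p_-$ respectively. Under $\widetilde p$, the two indicators have covariance $ac$ and variances $(a+b)c$ and $a(b+c)$. Their correlation $\rho$ therefore satisfies
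$$\rho^2=\frac{ac}{(a+b)(b+c)}=\pi_+\pi_-\le\frac14 .$$

The density of $\widetilde p$ with respect to $\widetilde p_+\otimes\widetilde p_-$ depends only on the two labels. Expanding it in the orthonormal basis $1,u,v,uv$ gives $1+\rho uv$. Averaging the product of these densities over all matchings yields
$$\frac{dP}{dQ}=\sum_{j=0}^n\rho^j\binom nj^{-1}S_j(u_1,\dots,u_n)\,S_j(v_1,\dots,v_n),$$
where $S_j$ is the $j$th elementary symmetric polynomial.

Under $Q$, the lists are independent, and the $S_j$ of either list are orthogonal with second moments $\binom nj$. Hence $\mathbb E_Q(dP/dQ)^2=\sum_{j\le n}\rho^{2j}\le4/3$. The Cauchy–Schwarz inequality finishes the proof. ∎

## B Proof of Lemma 2

Expanding $\widetilde p$ gives, for any classifier $g$,
$$\Delta(g):=\Pr[g(\boldsymbol x)=+1]-\Pr[g(\boldsymbol x')=+1]=b(1-\mathrm{err}(g)),$$
$$V(g):=\Pr[g(\boldsymbol x)=-1,\ g(\boldsymbol x')=+1]=a\alpha_g(1-\alpha_g)+b\alpha_g\beta_g+c\beta_g(1-\beta_g).$$
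Thus $V(g)\le\mathrm{err}(g)$ always, and $V(g)\ge\kappa\,\mathrm{err}(g)/2$ when $\mathrm{err}(g)\le1/2$.

By the Hoeffding and Chernoff bounds, with the stated sample size and probability, the empirical versions satisfy
$$|\widehat\Delta-\Delta|\le b/16,\qquad\widehat V\le2V+\tau,\qquad V\le2\widehat V+\tau$$
for all $L$ classifiers. Keep those with $\widehat\Delta\ge\frac34\max\widehat\Delta$, and return one of them minimizing $\widehat V$.

Since $\tau\le1/8$, the promised classifier has $\widehat\Delta\ge13b/16\ge\frac34\cdot17b/16$, so it is kept. Every kept classifier has $\Delta\ge(\frac34\cdot\frac{13}{16}-\frac1{16})b>b/2$, and hence $\mathrm{err}<1/2$. The output has $\widehat V\le3\tau$ and therefore $V\le7\tau$. It follows that its $\mathrm{err}$ is at most $14\tau/\kappa=e/2$. ∎

## C Proof of Theorem 2

**One stage.** Suppose that $\mathrm{err}(h)\le e\le1$ and $\alpha_h,\beta_h\le1/2$. Set
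$$\tau=\frac{\kappa e}{28},\qquad\zeta=\frac{\kappa\tau}{548},\qquad\eta=\frac{\kappa\gamma^2\zeta}{e},\qquad N=\Big\lceil\frac1{\eta\zeta}\Big\rceil=O\Big(\frac1{\gamma^2e}\Big).$$
Let $r_+$ and $r_-$ range over the multiples of $\zeta$ in $[0,2e]$, which gives $O(1)$ choices. For each choice, start from $\boldsymbol w_0=\boldsymbol 0$ and make $N$ updates $\boldsymbol w_{t+1}=\boldsymbol w_t+\eta G$, using Eq. (2) on fresh pairs. Add $h_{\boldsymbol w_t}$ to the list for a uniformly random $t<N$.

We analyze a choice with $0\le r_+-c\beta_h\le\zeta$ and $0\le r_--a\alpha_h\le\zeta$, which the grid contains. Fix $\boldsymbol w$, and write $\boldsymbol D=\boldsymbol w^\star-\boldsymbol w$ and $g=h_{\boldsymbol w}$. The margin condition gives
$$\frac{y\langle\boldsymbol D,\boldsymbol x\rangle}{|\langle\boldsymbol w,\boldsymbol x\rangle|+\gamma}\ge\frac{\gamma-y\langle\boldsymbol w,\boldsymbol x\rangle}{|\langle\boldsymbol w,\boldsymbol x\rangle|+\gamma}.$$
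The right side equals $1$ if $g(\boldsymbol x)\ne y$, and it is at least $-1$ otherwise. Consequently,
$$\langle\boldsymbol D,\mathbb E_{p_+}F_+\rangle\ge\alpha_g,\quad\langle\boldsymbol D,\mathbb E_{p_-}F_-\rangle\ge\beta_g,\quad\langle\boldsymbol D,\mathbb E_{p_-}F_+\rangle\le1,\quad\langle\boldsymbol D,\mathbb E_{p_+}F_-\rangle\le1 .$$
By Lemma 1 and Eq. (1),
$$\mathbb EG=A_+\mathbb E_{p_+}F_++A_-\mathbb E_{p_-}F_--(r_+-c\beta_h)\mathbb E_{p_-}F_+-(r_--a\alpha_h)\mathbb E_{p_+}F_- .$$
Therefore
$$\langle\boldsymbol D,\mathbb EG\rangle\ge\tfrac\kappa2\,\mathrm{err}(g)-2\zeta.\tag{3}$$

Next, $\|F_\pm\|\le1/\gamma$. By Lemma 1, the first two terms of Eq. (2) are nonzero with probabilities at most $\alpha_g+\beta_h$ and $\beta_g+\alpha_h$. Each of the last two has norm at most $4e/(\gamma\sqrt\kappa)$. Thus
$$\mathbb E\|G\|^2\le4\gamma^{-2}\big(\mathrm{err}(g)+e+32e^2/\kappa\big)\le4\gamma^{-2}\big(\mathrm{err}(g)+33e/\kappa\big).\tag{4}$$

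Combining Eqs. (3) and (4) with $\zeta\le e/8$, we obtain
$$\mathbb E\|\boldsymbol D-\eta G\|^2\le\|\boldsymbol D\|^2-\tfrac{\eta\kappa}2\,\mathrm{err}(g)+136\,\eta\zeta .$$
Sum this over the $N$ steps and use $\|\boldsymbol w^\star-\boldsymbol w_0\|=1$. The random iterate has expected $\mathrm{err}$ at most $\frac2\kappa(\frac1{\eta N}+136\zeta)\le274\zeta/\kappa=\tau/2$. It therefore has $\mathrm{err}\le\tau$ with probability at least $1/2$.

Repeat the construction $O(\log(2/\delta))$ times and apply Lemma 2. With probability at least $1-\delta$, we get a halfspace with $\mathrm{err}\le e/2$, using $O(\log(2/\delta)/(\gamma^2e))$ pairs.

**All stages.** Begin with $e=1$ and the classifier that tosses a fair coin. Run $\lceil\log_2(1/\epsilon)\rceil$ stages, halving $e$ each time. Give the $i$th stage from the end the failure probability $2^{-i}/3$. That stage has $e\ge2^{i-1}\epsilon$, so the total number of pairs is
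$$O\Big(\sum_{i\ge1}\frac{i\,2^{-i}}{\gamma^2\epsilon}\Big)=O\Big(\frac1{\gamma^2\epsilon}\Big).$$
Each update costs $O(d)$. Selection in that stage costs $O(d\,i^22^{-i}/\epsilon)$, which also sums to the claimed bound.

**Lower bound.** We adapt the argument of Ehrenfeucht et al. (1989). Let $J=\lfloor\gamma^{-2}\rfloor$, draw $\boldsymbol\sigma\in\{\pm1\}^J$ uniformly, and set $\boldsymbol w^\star=\boldsymbol\sigma/\sqrt J$. Draw $y$ from the prior, and let $\boldsymbol x=y\sigma_i\boldsymbol e_i$, where $\boldsymbol e_i$ is a basis vector. The index $i$ is independent of $y$. It is uniform on $\{2,\dots,J\}$ with probability $q=8\epsilon/\sqrt\kappa$, and it equals $1$ otherwise.

If $n\le(J-1)/(40q)$, then by Markov's inequality, with probability at least $0.9$, at least half of the indices $2,\dots,J$ are unseen. Their signs are still independent and uniform.

Consider the risk conditional on an unseen index $i$. It is at least $\sqrt\kappa$ if $h(\boldsymbol e_i)=h(-\boldsymbol e_i)$. Otherwise it equals $1$ with probability $1/2$. So, with probability at least $1/2$, at least half of the unseen indices have conditional risk at least $\sqrt\kappa$. Hence $R(h)\ge q\sqrt\kappa/4=2\epsilon$ with probability at least $0.45>1/3$. ∎

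## D Proof of Theorem 3

We first make the noisy-label learner work from two unlabeled sources, by a grid search in the spirit of Ralaivola et al. (2006). Any run that exceeds its time bound is stopped and returns a constant classifier.

**Lemma 3.** *Let $q_+$ and $q_-$ be distributions on the positive and negative instances of a target in $\mathcal C$. Let $Q=\theta q_++(1-\theta)q_-$ and $Q'=\theta'q_++(1-\theta')q_-$, where $\theta,\theta'$ are unknown and $\theta-\theta'\ge4\lambda$. Put $m=m(\lambda\xi,\lambda)$. From*
$$M=O\big((m+(\lambda\xi)^{-2}\log m)\log(2/\delta)\big)$$
*independent draws from each source, one can efficiently find $g$ such that $q_+(g=-1)+q_-(g=+1)\le\xi$ with probability at least $1-\delta$.*

*Proof.* Let $\bar\theta=(\theta+\theta')/2\in[2\lambda,1-2\lambda]$. Consider RCN examples with marginal $\bar\theta q_++(1-\bar\theta)q_-$ and noise rate $1/2-\lambda$. Given either noisy label, the instance follows a mixture of $q_\pm$ whose positive weight differs from $\bar\theta$ by at most
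$$\frac{2\lambda\bar\theta(1-\bar\theta)}{1/2-\lambda}\le2\lambda .$$
This weight lies in $[\theta',\theta]$. Hence the RCN law is a convex combination of the four laws obtained by attaching the label $+1$ or $-1$ to $Q$ or $Q'$.

Cover the possible combinations, within total variation $1/(6m)$, by $O(m^3)$ grid points. Run the learner at each point, reusing the same $m$ draws from each source. The run at the nearest point has risk at most $\lambda\xi$ with probability at least $2/3-1/6=1/2$. In that case, its two class-conditional errors sum to at most $\xi/2$. Repeat $O(\log(2/\delta))$ times with fresh draws.

Finally, observe that
$$Q(g=+1)-Q'(g=+1)=(\theta-\theta')\big(1-q_+(g=-1)-q_-(g=+1)\big).$$
Estimate the left side within $\lambda\xi$ for every candidate, and return a maximizer. This adds at most $2\lambda\xi/(4\lambda)=\xi/2$ to the sum of errors. ∎

Now set
$$e_0=10^{-6}\kappa^4,\qquad\lambda_0=\kappa^2/4000,\qquad T=\Big\lceil\log_2\frac{112}{\kappa\epsilon}\Big\rceil,\qquad\xi=e_0/T .$$
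All calls to Lemma 3 use $\lambda_0$ and $\xi$. A first call, on the winners of one batch and the losers of another, has gap $b\ge4\lambda_0$. It gives a classifier with $\mathrm{err}\le e_0$.

**One stage.** Suppose that $\mathrm{err}(h)\le e$, where $\epsilon<e\le e_0$, and put $\sigma=\kappa e/112$. Let $B_0=\{h=-1\}$. Call $B\subseteq B_0$ *good* if
$$p_+(B_0\setminus B)\le\sigma\qquad\text{and}\qquad p_-(B)\le\sigma .$$

For $t=0,\dots,T-1$, draw two fresh batches of $\lceil32M/(\kappa\sigma)\rceil$ pairs. Filter them as in Lemma 1 to obtain samples from $\mu_+(\cdot\mid B_t)$ and $\mu_-(\cdot\mid B_t)$. Apply Lemma 3 to get $g_t$, and set $B_{t+1}=B_t\cap\{g_t=+1\}$. If either sample has fewer than $M$ points, set $B_{t+1}=\emptyset$.

We claim that one of $\emptyset,B_0,\dots,B_T$ is good, except with probability $O(T\delta)$. If $\alpha_h\le\sigma$, then $\emptyset$ is good. Assume therefore that $\alpha_h>\sigma$, and write $u_t=p_+(B_t)$ and $v_t=p_-(B_t)$. Call round $t$ *successful* if $u_{t+1}\ge(1-\xi)u_t$ and $v_{t+1}\le v_t/2$.

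Suppose that all rounds before $t$ were successful and that $v_t>\sigma$. Then
$$\sigma/2\le\alpha_h(1-T\xi)\le u_t\le e .$$
By Lemma 1, both sources are mixtures of $q_\pm=p_\pm(\cdot\mid B_t)$. Their odds of a positive instance are, respectively,
$$\frac{A_+u_t}{c\beta_hv_t}\ge\frac{\kappa\sigma}{4e}=\frac{\kappa^2}{448},\qquad\frac{a\alpha_hu_t}{A_-v_t}\le\frac{2e^2}{\kappa\sigma}=\frac{224e}{\kappa^2}\le\frac{\kappa^2}{1000}.$$
Thus $\theta\ge\kappa^2/500$ and $\theta'\le\kappa^2/1000$, so $\theta-\theta'\ge4\lambda_0$. Also $\mu_\pm(B_t)\ge\kappa\sigma/4$, so both samples are large enough except with probability $O(\delta)$, by the Chernoff bound. Lemma 3 now shows that round $t$ is successful except with probability $O(\delta)$.

Since $2^{-T}\le\sigma$, successful rounds lead to a first $t\le T$ with $v_t\le\sigma$. For this $t$, we have $p_+(B_0\setminus B_t)\le eT\xi=ee_0\le\sigma$. This proves the claim.

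Run the mirror procedure with $B_0'=\{h=+1\}$ and $B_{t+1}'=B_t'\cap\{g_t'=-1\}$. The same estimates give $1-\theta'\ge\kappa^2/500$ and $1-\theta\le\kappa^2/1000$. The resulting list therefore contains a set $B'$ with $p_-(B_0'\setminus B')\le\sigma$ and $p_+(B')\le\sigma$.

Flipping $h$ on $B\cup B'$ gives $\mathrm{err}\le4\sigma=\kappa e/28$. Applying Lemma 2 to all $(T+2)^2$ combinations yields a classifier with $\mathrm{err}\le e/2$.

**All stages.** There are $O(\ell)$ stages and $O(\ell^2)$ calls, so $\delta=\Theta(\ell^{-2})$ with a small enough constant suffices. Since $\lambda_0\xi\ge\xi_0/\ell$ for a suitable $\xi_0$, we have $M=O(m(\xi_0/\ell,\lambda_0)\ell^3)$. A stage uses $O(TM/e)$ pairs, and summing over the geometrically decreasing $e$ gives the stated bound.

The output is a circuit over $O(\ell^2)$ base classifiers, and every step takes polynomial time. The prior entered only through the inequalities $a,b,c\ge\kappa$. ∎

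## E Proof of Theorem 4

We use a standard leave-one-out fact. If $W_1,\dots,W_{n+1}$ are i.i.d. random subspaces of a $D$-dimensional space, then
$$\Pr[W_{n+1}\not\subseteq W_1+\dots+W_n]\le D/(n+1).\tag{5}$$
To see this, choose from each $W_i$ a vector outside the sum of the others, whenever one exists. The chosen vectors are linearly independent, so there are at most $D$ of them. Exchangeability gives Eq. (5).

Let $S=\boldsymbol s\otimes(1,\boldsymbol s)^{\otimes k}$. The inner product of $S$ with the $i$th generator of $\Phi(X,X')$ is
$$\langle X_i,\boldsymbol s\rangle\prod_{j=1}^k\big(1+\langle X_j',\boldsymbol s\rangle\big).$$
Thus $\Phi(X,X')\perp S$ exactly when the labels are not $(-1,+1)$. In particular, $W\perp S$.

It follows that $h$ has no false positives if some $X^{(j)}$ is positive. Each $X^{(j)}$ is positive with probability $\pi_+/\widetilde\pi\ge\pi_+$. False positives therefore contribute at most $(1-\pi_+)^t$ to the expected risk.

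For false negatives, note the inequality between measures
$$\pi_+\,p_+\otimes\widetilde p_+=a\,p_+\otimes p_++\pi_-b\,p_+\otimes p_-\le\widetilde p .$$
So the probability that a test instance $X$ is positive and $\Phi(X,X^{(j)})\not\subseteq W$ is at most the probability that the subspace of a fresh pair is not contained in $W$. By Eq. (5), this is at most $d(d+1)^k/(n+1)$. A union bound over $j$ gives the risk bound, and Markov's inequality gives learnability. ∎

## F Proof of Theorem 5

Let $U_+$, $U_-$ and $U$ be uniform on $\{X:X\boldsymbol s=\boldsymbol 0\}$, on its complement, and on $\mathbb F_2^{k\times d}$, respectively. Then $U=2^{-k}U_++(1-2^{-k})U_-$. We take $p_\pm=U_\pm$.

**Blocks.** Stack $k$ LPN samples into a matrix $Z$, and multiply it on the left by a uniform invertible $k\times k$ matrix $H$. Call $HZ$ a *block*. Given $HZ\boldsymbol s$, the block is uniform among the matrices with that product. Moreover, $H$ sends any nonzero vector to a uniform nonzero vector. Hence a block has law
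$$\omega U_++(1-\omega)U_-,\qquad\omega=(1-\nu)^k .$$
If the input vectors are uniform instead, a block has law $U$.

**From a classifier to a distinguisher.** Let $\Gamma(h)$ be the probability that $h$ labels a fresh block positive, minus the same probability under $U$. For uniform input, $\Gamma(h)=0$. For LPN input,
$$\Gamma(h)=(\omega-2^{-k})(1-\mathrm{err}(h)).$$
Suppose that $\omega-2^{-k}\ge1/\mathrm{poly}(d)$. Then any polynomial-time procedure that finds $h$ with $\mathrm{err}(h)\le1/2$ from LPN samples, with constant probability, yields a distinguisher: run it for its time bound and estimate $\Gamma(h)$. We run all learners with $\epsilon=\sqrt\kappa/2$, so that success implies $\mathrm{err}(h)\le1/2$.

**Part (a).** Take $k=1$, $\nu=1/3$ and $\pi_+=1/2$. An LPN sample has law $\widetilde p_+$, and flipping its last bit gives $\widetilde p_-$. We can therefore sample the law $Q$ of Theorem 1. On such input, a pointwise learner succeeds with probability at least $\frac34(\frac23)^2=\frac13$. Since $\omega-2^{-k}=1/6$, this breaks $\mathrm{LPN}_{1/3}$.

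**Manufacturing pairs.** For $t\le\omega$, let $M_t$ be the law that outputs a fresh block with probability $t/\omega$, and a uniform matrix otherwise. It is within total variation $2^{-k}$ of both $tU_++(1-t)U_-$ and $tU_++(1-t)U$.

Assume that $\pi_+\le3\omega/4$, so that $\pi_+/\widetilde\pi\le\omega$. Independently draw $X\sim M_{\pi_+/\widetilde\pi}$, $Y\sim M_{\pi_+}$ and a fresh uniform invertible $H$. Output the pair
$$(X,\ HX+Y).$$

At a cost of $2\cdot2^{-k}$ in total variation, we may suppose that $X\sim(a+b)U_++cU_-$ and $Y\sim\pi_+U_++\pi_-U$. There are then four cases.

| Law of $X$ | Law of $Y$ | Probability | Law of the output |
|---|---|---|---|
| $U_+$ | $U_+$ | $a$ | $U_+\otimes U_+$ |
| $U_+$ | $U$ | $b$ | $U_+\otimes U$ |
| $U_-$ | $U_+$ | $c\pi_+$ | $U_-\otimes U_-$ |
| $U_-$ | $U$ | $c\pi_-$ | $U_-\otimes U$ |

To verify the last column, condition on $X$. If $Y\sim U$, the loser is uniform. If $Y\sim U_+$, the loser is uniform among the matrices whose product with $\boldsymbol s$ is $HX\boldsymbol s$. This vector is zero for positive $X$, and it is a uniform nonzero vector for negative $X$.

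Replacing $U$ by $U_-$ in the last column costs another $2^{-k}$ and gives exactly $\widetilde p$. Thus $n$ manufactured pairs are within total variation $3n2^{-k}$ of genuine Pcomp data.

**Part (b).** Suppose that a Pcomp learner runs in time $(dk/(\kappa\epsilon))^C$. Set
$$K=5C+1,\qquad k=\lceil K\log_2d\rceil,\qquad\nu=\frac1{4K},\qquad\pi_+=\frac1d .$$
For large $d$, the learner reads $n\le(2kd^4)^C\le d^{5C}$ pairs, so $3n2^{-k}\le3/d$. Also $\omega\ge4^{-\nu k}\ge d^{-1/2}/2$. Hence $\pi_+\le3\omega/4$, and $\omega-2^{-k}$ is at least inverse polynomial.

The learner therefore succeeds on manufactured pairs with probability at least $2/3-3/d$. This breaks $\mathrm{LPN}_\nu$ for the constant $\nu=1/(4K)$.

**Part (c).** Take $k=\lfloor1/(3\nu)\rfloor$ and $\pi_+=1/2$. Then $\omega\ge1-k\nu\ge2/3$, so $\pi_+\le3\omega/4$. For every polynomial $n$, we have $3n2^{-k}\to0$, and the same argument applies. ∎

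## G Proof of Corollary 1

For the first inclusion, apply Lemma 3 to the two shuffled lists with $\lambda=\kappa/4$, $\xi=\epsilon$ and $\delta=1/12$. By Theorem 1, the failure probability is at most $\sqrt{4\delta/3}=1/3$.

The second inclusion is immediate. It is strict by Theorem 4 with $k=1$ and Theorem 5(a).

For the third inclusion, use labeled examples to estimate the prior. Either a constant classifier has risk at most $\epsilon$, or both classes have mass $\Omega(\epsilon)$. In the latter case, sample $p_\pm$ by rejection, form pairs with prior $1/2$, and run the Pcomp learner with accuracy $\epsilon/2$. This gives $R(h)\le\mathrm{err}(h)\le\epsilon$. Repetition and validation, with accuracies reduced by a constant factor, restore confidence $2/3$.

Finally, $\mathcal K$ is efficiently learnable from labels. Predict $+1$ exactly when every row of the instance lies in the span of the rows of the positive examples. This rule has no false positives, and Eq. (5) bounds its expected risk by $d/(n+1)$. By Theorem 5(b), the third inclusion is strict. ∎
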